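# How large can the EM iterates be? Sharp bounds for ill-posed integral equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the iterates of the continuous EM (Richardson–Lucy) algorithm can become when the data are exact. Assume that the kernel is bounded above and away from zero, and that a solution lies at finite Kullback–Leibler distance from the initial guess. We prove that the $k$-th iterate is $o((\ln\ln k)^2)$ almost everywhere, and that the iterates converge in the $L\log L$ norm relative to the initial guess. Neither result can be improved. On the unit interval, fix any two distinct smooth positive densities as initial guess and solution. For a Baire-generic smooth positive kernel the solution is unique, yet the iterates are unbounded at almost every point and in every $L^p$, $p>1$. An integrable function defines a linear functional that converges for all smooth positive kernels if and only if it has an exponential moment.

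## 1 Introduction

The EM algorithm is a standard way of computing nonnegative solutions of linear equations, best known from emission tomography [17]. For an integral equation of the first kind,

$$(Ax)(s):=\int_\Omega a(s,t)x(t)\,dt=y(s),\qquad s\in\Sigma, \tag{1}$$

it takes the form proposed in [13]:

$$x_{k+1}(t)=x_k(t)\int_\Sigma \frac{a(s,t)y(s)}{(Ax_k)(s)}\,ds. \tag{2}$$

Its monotonicity properties go back to [14]; see the survey [8]. Convergence in the sense of measures is studied in [7] and [15]. The latter work also explains the spikes that appear when the data are not attainable.

Resmerita, Engl and Iusem [16] analysed (2) as a regularization method, for kernels bounded above and away from zero. They stated that the iterates remain bounded in $L^\infty$ if $x_0$ and a solution $z$ are bounded. For a unique solution, they inferred that $\int\varphi x_k\to\int\varphi z$ for every $\varphi\in L^1$, as required by the linear functional strategy [2]. The boundedness argument has a gap: it needs a lower bound for $\|x_k-z\|_p/\|x_k\|_\infty$, and only an upper bound is available. A corrigendum followed, and in [11, Theorems 3.3 and 4.4] boundedness in some $L^p$, $p>1$, is a hypothesis.

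This suggests a question which, as far as we know, has not been considered. *With exact data, how large can the iterates actually become, and which linear functionals of the solution do they compute?* Under assumptions (A1)–(A3) below, we obtain two answers.

- *At a point.* One has $x_k(t)=o((\ln\ln k)^2)$ for almost every $t$ (Theorem 4.2). No smaller order of growth is valid (Theorem 7.4).
- *In the mean.* The iterates converge in $L\log L$, so every functional with an exponential moment converges (Theorem 4.1). Every other integrable $\varphi$ gives an unbounded sequence $\int\varphi x_k$ for some kernel (Theorem 7.2).

The negative statements are proved on $[0,1]$. They hold for every pair of distinct smooth positive densities $x_0,z$, and for a residual set of $C^\infty$ kernels. Thus the $L^\infty$ bound of [16] is false, and the $L^p$ hypothesis of [11] fails generically, however regular the solution is. On the other hand, we prove almost everywhere convergence for a class of periodic deconvolution problems that includes Gaussian blur of positive, piecewise constant images (Corollary 4.3).

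Several ideas come from elsewhere. Estimate (12) is modelled on the Cauchy argument for the Landweber iteration [12]. The pointwise results are nonlinear counterparts of the Rademacher–Menshov theorem and of Menshov's counterexample (see [1]). Burkholder [6] and Gaposhkin [10] carried that theory over to linear contractions of $L^2$, and our dyadic reduction follows Gaposhkin. The linear analogy would predict boundedness in $L^2$, which is false for (2). The lower bounds rest on two new ingredients: a quantitative way of steering the iterates along successive best entropy estimates (in the sense of [5], [9]), and a version of Menshov's example for the Kullback–Leibler geometry.

The paper is organized as follows. Section 2 fixes the setting, and Section 3 collects the basic estimates. The upper bounds are proved in Section 4, and Section 5 extends the $L\log L$ result to noisy data. Section 6 develops the steering method, which is used in Section 7 to prove sharpness.

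## 2 Notation and assumptions

Let $\Omega,\Sigma\subset\mathbb R^d$ be compact sets of positive measure. We write $|S|$ for the Lebesgue measure of $S$, and $\Delta$ for the set of probability densities on $\Omega$ or on $\Sigma$. The adjoint of $A$ is $A^*\xi=\int_\Sigma a(s,\cdot)\xi(s)\,ds$. The letters $C,c$ denote positive constants that may change from line to line. Our assumptions are:

(A1) *The kernel is measurable, and $\int_\Sigma a(s,t)\,ds=1$ for almost every $t$.*

(A2) *There are $m,M>0$ such that $m\le a\le M$ a.e.*

(A3) *The initial guess $x_0\in\Delta$ is positive a.e., and $y=Az$ for some $z\in\Delta$ with $d(z,x_0)<\infty$.*

Here $d(v,u)=\int[v\ln(v/u)-v+u]$ is the Kullback–Leibler divergence. By Fatou's lemma, $d(\cdot,u)$ is lower semicontinuous in $L^1$. For $u,v\in\Delta$ we use the standard inequalities

$$\|v-u\|_1^2\le 2d(v,u),\qquad \|\sqrt v-\sqrt u\|_2^2\le d(v,u),\qquad \int\frac{(v-u)^2}{\max\{u,v\}}\le 2d(v,u), \tag{3}$$

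and, for $\phi$ bounded or nonnegative, Young's inequality

$$\int v\phi\le d(v,u)+\int u\,(e^\phi-1). \tag{4}$$

Let $\mathrm{Exp}$ be the set of functions $\varphi$ with $\int x_0e^{\lambda|\varphi|}<\infty$ for some $\lambda>0$, and put

$$\|u\|_*=\sup\Big\{\int|u\varphi| : \int x_0e^{|\varphi|}\le2\Big\}. \tag{5}$$

This is equivalent to the norm of $u/x_0$ in the Zygmund space $L\log L$ over the measure $x_0\,dt$ (see [4, Chapter 4]). If $x_0$ is bounded above and away from zero, it is a norm of the usual space $L\log L(\Omega)$. Every $\varphi\in\mathrm{Exp}$ defines a $\|\cdot\|_*$-continuous functional.

## 3 Basic properties of the EM algorithm

Let $f_k=d(y,Ax_k)$. The following result is known; see [14] and [16, Section 3].

**Proposition 3.1** Let (A1)–(A3) hold. Then $x_k\in\Delta$ for all $k$, and

$$d(x_{k+1},x_k)\le f_k-f_{k+1},\qquad f_k\le d(z,x_k)-d(z,x_{k+1}). \tag{6}$$

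In particular, $f_k$ and $d(z,x_k)$ are nonincreasing, and

$$\sum_{j\ge k}f_j\le d(z,x_k),\qquad f_k\le \frac{d(z,x_0)}{k+1}. \tag{7}$$

Put $r_k=y/Ax_k-1$ and $v_k=A^*r_k$. Both $y$ and $Ax_k$ take values in $[m,M]$. Hence, by (A1),

$$x_{k+1}=x_k(1+v_k),\qquad m/M\le 1+v_k\le M/m.$$

For $k\le l$, define

$$\xi_{k,l}=\sum_{j=k}^{l-1}r_j,\qquad h_{k,l}=\sum_{j=k}^{l-1}\big[\ln(1+v_j)-v_j\big].$$

**Lemma 3.2** Let (A1)–(A3) hold and let $k\le l$. With $C$ depending only on $m$ and $M$,

$$\|y-Ax_k\|_2^2+\|r_k\|_2^2+\|v_k\|_\infty^2\le Cf_k, \tag{8}$$

$$\int x_kv_k^2\le C(f_k-f_{k+1}), \tag{9}$$

$$\ln(x_l/x_k)=A^*\xi_{k,l}+h_{k,l}, \tag{10}$$

$$\|\xi_{k,l}\|_2^2\le C\,l\,d(z,x_0),\qquad \|h_{k,l}\|_\infty\le C\sum_{j=k}^{l-1}\|v_j\|_\infty^2, \tag{11}$$

$$d(x_l,x_k)\le C\sum_{j=k}^{l-1}f_j. \tag{12}$$

**Proof:** The last inequality in (3), together with $\|A^*r\|_\infty\le\sqrt M\|r\|_2$, gives (8). Applied to $x_{k+1}$ and $x_k$ and combined with (6), it gives (9). Identity (10) is immediate. For (11), use the Cauchy–Schwarz inequality with (7) and (8), and the bound $|\ln(1+v_j)-v_j|\le Cv_j^2$.

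Finally, $\int (Ax_j)r_j=0$, so

$$d(x_l,x_k)=\sum_{j=k}^{l-1}\int x_l\ln(1+v_j)\le\sum_{j=k}^{l-1}\int x_lv_j=\sum_{j=k}^{l-1}\int (Ax_l-Ax_j)\,r_j .$$

By (8) and $f_l\le f_j$, the $j$-th term on the right is at most $Cf_j$. □

## 4 Upper bounds for exact data

We begin with convergence in the mean.

**Theorem 4.1** Let (A1)–(A3) hold. Then there is a solution $x_\infty\in\Delta$ of (1) such that $\|x_k-x_\infty\|_*\to0$. In particular, $\int\varphi x_k\to\int\varphi x_\infty$ for every $\varphi\in\mathrm{Exp}$.

**Proof:** By (12), (7) and (3), the iterates form a Cauchy sequence in $L^1$. Their limit $x_\infty$ solves (1) because $f_k\to0$. By lower semicontinuity,

$$d(x_\infty,x_k)\le C\sum_{j\ge k}f_j\to0. \tag{13}$$

We claim that, for any sequence $u_n\in\Delta$,

$$\lim_{k\to\infty}\limsup_{n\to\infty}d(u_n,x_k)=0\quad\Longrightarrow\quad\|u_n-x_\infty\|_*\to0. \tag{14}$$

The hypothesis and (3) give $\|u_n-x_\infty\|_1\to0$. Let $\varphi$ be admissible in (5), let $T>0$, and put $\phi=(|\varphi|-T)_+$. Since $x_k\le(M/m)^kx_0$, we have $\int x_k(e^\phi-1)\le2(M/m)^ke^{-T}$. Using $|\varphi|\le T+\phi$ and (4), we get

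$$\|u_n-x_\infty\|_*\le T\|u_n-x_\infty\|_1+d(u_n,x_k)+d(x_\infty,x_k)+4(M/m)^ke^{-T}.$$

Letting $n$, then $T$, then $k$ tend to infinity proves (14). By (12), the claim applies to $u_n=x_n$. □

Next we consider the iterates at a point.

**Theorem 4.2** Let (A1)–(A3) hold.

i) For almost every $t$, one has $x_k(t)=o((\ln\ln k)^2)$. Moreover, with $C=C(m,M)$,
$$\int_\Omega\sup_{k\ge3}\frac{x_k(t)}{(\ln\ln k)^2}\,dt\le C\big(1+d(z,x_0)\big).$$

ii) The iterates converge to $x_\infty$ almost everywhere if
$$\sum_{k\ge3}f_k(\ln\ln k)^2<\infty. \tag{15}$$

**Proof:** For integers $n,\nu\ge0$, put

$$G_n=\sqrt{x_{2^n}},\qquad F_n=\sum_{2^n\le j<2^{n+1}}f_j,\qquad E_\nu=\sum_{2^\nu\le n<2^{\nu+1}}F_n,$$

$$\omega_n=\max_{2^n\le k\le2^{n+1}}|\sqrt{x_k}-G_n|,\qquad Z_\nu=\max_{2^\nu\le n\le2^{\nu+1}}|G_n-G_{2^\nu}|,\qquad H_\nu=|G_{2^{\nu+1}}-G_{2^\nu}|.$$

The Cauchy–Schwarz inequality, (3) and (6) give, for $n\ge1$,

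$$\|\omega_n\|_2^2\le2^n\sum_{j\ge2^n}d(x_{j+1},x_j)\le2^nf_{2^n}\le2F_{n-1}.$$

By (3) and (12), $\|G_{i'}-G_i\|_2^2\le C\sum_{i\le n<i'}F_n$ for $i<i'$. In particular, $\|H_\nu\|_2^2\le CE_\nu$.

Each interval $[2^\nu,n)$ with $n\le 2^{\nu+1}$ is a disjoint union of at most $\nu+1$ dyadic subintervals of $[2^\nu,2^{\nu+1})$. Hence $Z_\nu^2\le(\nu+1)\sum|G_{i'}-G_i|^2$, where the sum runs over all such subintervals $[i,i')$. They form $\nu+1$ partitions of $[2^\nu,2^{\nu+1})$, so

$$\|Z_\nu\|_2^2\le C(\nu+1)^2E_\nu.$$

i) Let

$$S^2=\sum_{n\ge1}\omega_n^2+\sum_{\nu\ge0}\Big(H_\nu^2+\frac{Z_\nu^2}{(\nu+1)^2}\Big).$$

Then $\int S^2\le Cd(z,x_0)$. Given $k\ge3$, define $n$ and $\nu$ by $2^n\le k<2^{n+1}$ and $2^\nu\le n<2^{\nu+1}$. Then $\nu+1$ is comparable to $\ln\ln k$, and

$$\sqrt{x_k}\le G_1+\sum_{\mu<\nu}H_\mu+Z_\nu+\omega_n\le G_1+(\sqrt\nu+1)S+Z_\nu .$$

We have $Z_\nu\le(\nu+1)S$, and $Z_\nu=o(\nu)$ wherever $S<\infty$. Both assertions follow.

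ii) Condition (15) is equivalent to $\sum(\nu+1)^2E_\nu<\infty$. It implies $\sum\|Z_\nu\|_2^2<\infty$ and $\sum\|H_\nu\|_2<\infty$. So, almost everywhere, $G_{2^\nu}$ converges, $Z_\nu\to0$ and $\omega_n\to0$. Thus $x_k$ converges almost everywhere, necessarily to $x_\infty$. □

Condition (15) asks only slightly more than (7) provides. It holds in the following classical situation.

**Corollary 4.3** Let $\Omega=\Sigma=[0,1]^d$, $x_0=1$ and $a(s,t)=\alpha(s-t)$. Assume that $\alpha$ is a positive periodic $C^1$ density with $|\hat\alpha(n)|\ge\exp(-C|n|^\beta)$ for all $n\in\mathbb Z^d$ and some $C,\beta>0$. If $\ln z$ is bounded and belongs to the periodic Sobolev space $H^\rho$ for some $\rho>0$, then $x_k\to z$ almost everywhere.

**Proof:** We may assume that $\rho\le1/2$. By (10),

$$\ln(x_k/z)=A^*\xi_{0,k}+\phi_k,\qquad \phi_k=h_{0,k}-\ln z.$$

Since $\|v_j\|_{C^1}^2\le Cf_j$, the functions $h_{0,k}$ are bounded in $C^1$. So the $\phi_k$ are bounded in $L^\infty\cap H^\rho$.

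The Fejér mean of order $N$ of $\phi_k$ has the form $A^*\xi'$ with $\|\xi'\|_2\le C\exp(CN^\beta)$. The remainder $\phi'=\phi_k-A^*\xi'$ satisfies $\|\phi'\|_\infty\le C$ and $\|\phi'\|_2\le CN^{-\rho}$. By (4),

$$\int(x_k-z)\phi'\le d(x_k,z)+\int z(e^{\phi'}-1-\phi')\le d(x_k,z)+CN^{-2\rho}.$$

Now use the identity $d(z,x_k)+d(x_k,z)=\int(x_k-z)\ln(x_k/z)$ with (8) and (11), and choose $N$ to be the integer part of a small multiple of $(\ln k)^{1/\beta}$. For large $k$, this gives

$$d(z,x_k)\le C\sqrt{kf_k}+C(\ln k)^{-2\rho/\beta}.$$

Since $\sum_i2^if_{2^i}<\infty$, every range $n/2\le i\le n$ contains an index with $2^if_{2^i}\le C/n$. By monotonicity, $d(z,x_{2^n})\le Cn^{-c}$. Hence $x_\infty=z$, and $E_\nu\le C2^{-c\nu}$ by (7). This implies (15). □

## 5 Perturbed data

We adopt the noise model and the stopping rule of [16].

(A4) *The data $y^\delta\in\Delta$ satisfy $\|y^\delta-y\|_1\le\delta$ and $0<m_1\le y^\delta\le M_1$, with $m_1,M_1$ independent of $\delta$.*

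Let $x_k^\delta$ be generated by (2) from $x_0$ with data $y^\delta$, and put $f_k^\delta=d(y^\delta,Ax_k^\delta)$. Fix $\tau>1$ and a positive $\gamma\ge\max\{|\ln(M_1/m)|,|\ln(M/m_1)|\}$, and set

$$k_*(\delta)=\min\{k: f_k^\delta\le\tau\gamma\delta\}. \tag{16}$$

By [16, Proposition 5.3 and the proof of Theorem 6.3], the sequence $f_k^\delta$ is nonincreasing, and

$$f^\delta_k-\gamma\delta\le d(z,x_k^\delta)-d(z,x_{k+1}^\delta)$$

for every solution $z$ as in (A3). Therefore $k_*$ is finite, and for $k\le k_*$,

$$\Big(1-\frac1\tau\Big)\sum_{j=k}^{k_*-1}f_j^\delta\le d(z,x_k^\delta). \tag{17}$$

**Theorem 5.1** Let (A1)–(A4) hold. Then $\|x^\delta_{k_*(\delta)}-x_\infty\|_*\to0$ as $\delta\to0$.

**Proof:** The proofs of (8) and (12) use only the bounds on the data and the monotonicity of the residual, so they apply to $x_k^\delta$. For fixed $k$, induction shows that $\rho_k(\delta):=\|\ln(x_k^\delta/x_k)\|_\infty\to0$ as $\delta\to0$. Hence also $f_k^\delta\to f_k$.

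Let $\delta_n\to0$, and let $u_n$ be the corresponding stopped iterates. By passing to subsequences, it suffices to verify the hypothesis of (14) in two cases.

If $k_*(\delta_n)=K$ for all $n$, then $f_K=0$. For $k\ge K$ we then have $x_k=x_K$ and $d(u_n,x_k)\le\rho_K(\delta_n)\to0$.

If $k_*(\delta_n)\to\infty$, we use (12), and then (17) with $z=x_\infty$, which is admissible by (13). For fixed $k$ and large $n$,

$$d(u_n,x_k)\le d(u_n,x_k^{\delta_n})+\rho_k(\delta_n)\le Cd(x_\infty,x_k)+C\rho_k(\delta_n).$$

The conclusion follows from (13). □

## 6 Steering the iterates

In this section and the next, $\Omega=\Sigma=[0,1]$, and $x_0\ne z$ are fixed, strictly positive $C^\infty$ densities.

Let $\mathcal K$ be the set of strictly positive kernels in $C^\infty([0,1]^2)$ that satisfy (A1). It is an open subset of a closed affine subspace of a Fréchet space, and hence a Baire space. A property holds for *generic* $a$ if it holds on a countable intersection of dense open subsets of $\mathcal K$.

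For $a\in\mathcal K$, let $x_k^a$ denote the iterates for the exact data $y=Az$. Induction in (2) gives

$$\|\ln(x_k^b/x_k^a)\|_\infty\le3\cdot2^k\,\|\ln(b/a)\|_\infty,\qquad a,b\in\mathcal K. \tag{18}$$

We need a stability estimate for exponential families, similar to those in [3].

**Lemma 6.1** Let $x,x'$ be positive continuous functions with $\int x'\le2$, and let $\ln(x/x')=q+h$. Assume that $\Gamma\ge1$, $\Gamma\varepsilon\le1/20$, and

$$\|h\|_\infty\le\varepsilon,\qquad\int(x-x')q\le\varepsilon\|q\|_\infty,\qquad\|q\|_\infty^2\le\Gamma\int x'q^2.$$

Then $\|\ln(x/x')\|_\infty\le21\,\Gamma\varepsilon$.

**Proof:** Let $Q=\|q\|_\infty$. Since $(e^q-1)q\ge q^2/(1+|q|)$, we have

$$(e^{q+h}-1)q=e^h(e^q-1)q+(e^h-1)q\ge\frac{q^2}{2(1+Q)}-2\varepsilon Q.$$

Integration against $x'$ gives $Q^2/(2\Gamma(1+Q))\le5\varepsilon Q$. Thus $Q/(1+Q)\le10\Gamma\varepsilon\le1/2$, and $Q\le20\Gamma\varepsilon$. □

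Let $e_0=1,e_1,e_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Polynomial kernels are dense in $\mathcal K$, and each has the form

$$a(s,t)=1+\sum_{i=1}^ne_i(s)g_i(t)$$

with polynomials $g_i$. For such a kernel, let $V=\mathrm{span}\{1,g_1,\dots,g_n\}$ be the range of $A^*$, and let $w=x_\infty^a$. Since $Aw=Az$, the function $w-z$ is orthogonal to $V$. From now on, constants may depend on $a$, $x_0$ and $z$.

We record two facts about $v\in V$. First,

$$v=A^*\xi\quad\text{for some }\xi\in\mathrm{span}\{e_0,\dots,e_n\}\text{ with }\|\xi\|_2\le C\|v\|_\infty. \tag{19}$$

Second,

$$\|v\|_\infty^2\le C\int xv^2\quad\text{for all }x\in\Delta\text{ with }d(z,x)\le d(z,x_0). \tag{20}$$

Indeed, the unit sphere of $V$ is equicontinuous, so the set $S=\{|v|\ge\|v\|_\infty/2\}$ satisfies $\int_Sz\ge c$. Inequality (4) with $\phi=T1_S$ gives $cT\le d(z,x_0)+e^T\int_Sx$. Choosing $T=(d(z,x_0)+1)/c$, we obtain $\int_Sx\ge e^{-T}$, which proves (20).

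**Lemma 6.2** i) For a polynomial kernel $a\in\mathcal K$, the limit $w$ is smooth and strictly positive, and $\|\ln(x_k^a/w)\|_\infty\le Ck^{-1/2}$ for $k\ge1$.

ii) The polynomial kernels with $w\ne z$ are dense in $\mathcal K$.

**Proof:** i) By (20), (9) and (7), we have $\sum_{j\ge k}\|v_j\|_\infty^2\le C/k$. By (19) and (8), for $l\ge k$ and $v\in V$,

$$\Big|\int(x_l-x_k)v\Big|\le Ck^{-1/2}\|v\|_\infty.$$

For large $k$, apply Lemma 6.1 to the decomposition (10), with $\Gamma=C$ and $\varepsilon=Ck^{-1/2}$. We get $\|\ln(x_l/x_k)\|_\infty\le Ck^{-1/2}$, and we let $l\to\infty$.

Next, write

$$\frac{x_l}{x_0}=\exp(A^*\xi_{0,l})\prod_{j<l}(1+v_j)e^{-v_j}.$$

The $v_j$ lie in the finite dimensional space $V$ of polynomials, and $\sum\|v_j\|_\infty^2<\infty$. So the product converges locally uniformly on $\mathbb C$. The polynomials $A^*\xi_{0,l}=\ln(x_l/x_0)-h_{0,l}$ converge uniformly on $[0,1]$, and hence in $V$. Thus $w/x_0$ extends to an entire function, which vanishes at every complex zero of $1+v_0$.

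ii) Let $a$ be a polynomial kernel with $w=z$. Then $r_0\ne0$, since $z\neq x_0$. As $\int r_0Ax_0=0$, the function $r_0$ is not constant, so $\vartheta=\int r_0e_i\ne0$ for some $i\ge1$.

Choose a polynomial $g\ne0$ orthogonal to both $x_0$ and $z$. For small real $\lambda$, the kernel $a+\lambda e_i(s)g(t)$ belongs to $\mathcal K$ and has the same $r_0$. For this kernel, $1+v_0$ is replaced by $1+v_0+\lambda\vartheta g$.

The rational function $(1+v_0)/g$ is not constant, because $g$ changes sign on $[0,1]$ and $1+v_0$ does not. So, for all but finitely many $\lambda$, it takes the value $-\lambda\vartheta$ at some complex point where $g\neq0$. If the limit were $z$ for all small $\lambda$, the entire extension of $z/x_0$ would have uncountably many zeros. This is impossible. □

We now add weak terms to a polynomial kernel, acting on widely separated time scales. When $\eta=0$, condition (P3) below says that $we^{p_j}$ minimizes $d(\cdot,w)$ among the densities with the same moments as $z$ against $V,p_1,\dots,p_j$ (cf. [9]). The algorithm visits these densities in turn.

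**Proposition 6.3** For each polynomial kernel $a\in\mathcal K$ there is $C_0\ge1$ with the following property. Let $\Lambda\ge3$ and $0<\eta\le1/(C_0\Lambda^5)$. Let $p_1,\dots,p_J\in C^\infty[0,1]$ satisfy, for all $v\in V$ and $c_1,\dots,c_J\in\mathbb R$:

(P1) $\|p_j\|_\infty\le\ln\Lambda$ for all $j$;

(P2) $\|v\|_\infty+\sum_j|c_j|\le\Lambda\,\|v+\sum_jc_jp_j\|_2$;

(P3) $|\int(we^{p_j}-z)v|\le\eta\|v\|_\infty$ and $|\int(we^{p_j}-z)p_i|\le\eta$ for all $i\le j$.

Let $1/\sigma\ge\exp(\eta^{-2})$ be an integer. Then the kernel

$$b(s,t)=a(s,t)+\sum_{j=1}^J\sigma^{2j}e_{n+j}(s)p_j(t)$$

belongs to $\mathcal K$, and at the indices $k_j=\sigma^{-4j-2}$ one has

$$\|\ln(x^b_{k_j}/w)-p_j\|_\infty\le C_0\Lambda^5\eta,\qquad j=1,\dots,J. \tag{21}$$

Moreover, for every $r\ge0$, with $C_r$ depending only on $r$ and $n$,

$$\|b-a\|_{C^r}\le C_r\,\sigma^2\max_j\|p_j\|_{C^r}. \tag{22}$$

**Proof:** Estimate (22) holds because $\|e_i\|_{C^r}$ grows polynomially in $i$. Since $\sigma\ln\Lambda\le\eta$, it gives $\|b-a\|_\infty\le\sigma$ if $C_0$ is large. So $b\in\mathcal K$ and $m/2\le b\le2M$, and the constants of Lemma 3.2 are uniform in $b$. Let $B$ be the operator with kernel $b$. In the rest of the proof, $x_k,r_k,v_k,f_k$ refer to $b$.

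Put $K=\lceil\eta^{-2}\rceil$, so that $K\le k_1$. By (18) and Lemma 6.2,

$$\|\ln(x_K/w)\|_\infty\le C2^K\sigma+CK^{-1/2}\le C\eta.$$

The function $v_l$ differs from $A^*r_l\in V$ by at most $\sigma\|r_l\|_2$ in the supremum norm. Hence (20), (9) and (8) give

$$\|v_l\|_\infty^2\le C(f_l-f_{l+1})+C\sigma^2f_l.$$

By (11) and (7), it follows that $\|h_{K,k}\|_\infty\le C(K^{-1}+\sigma^2)\le C\eta$ for all $k\ge K$.

Fix $j$, and put $k=k_j$ and $\xi=\xi_{K,k}$. Then $\|\xi\|_2\le C\sigma^{-2j-1}$, and

$$B^*\xi=A^*\xi+\sum_{i=1}^J\sigma^{2i}\Big(\int\xi e_{n+i}\Big)p_i .$$

The terms with $i>j$ contribute at most $C\sigma\ln\Lambda\le C\eta$ in the supremum norm. Therefore (10) yields

$$\ln\frac{x_k}{we^{p_j}}=q+h,\qquad q=v+\sum_{i\le j}c_ip_i,\quad v\in V,\qquad\|h\|_\infty\le C\eta.$$

We now compare moments. By (8) and (7), $\|B(x_k-z)\|_2\le C\sigma^{2j+1}$. Representation (19) remains valid with $B^*$ in place of $A^*$, and $p_i=\sigma^{-2i}B^*e_{n+i}$. Consequently,

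$$\Big|\int(x_k-z)v\Big|\le C\sigma\|v\|_\infty,\qquad\Big|\int(x_k-z)p_i\Big|\le C\sigma\quad(i\le j).$$

Together with (P3) and (P2), this gives

$$\int(x_k-we^{p_j})q\le C\eta\Big(\|v\|_\infty+\sum_i|c_i|\Big)\le C\Lambda\eta\,\|q\|_\infty .$$

Finally, (P1) and (P2) imply

$$\|q\|_\infty^2\le\Lambda^2(\ln\Lambda)^2\|q\|_2^2\le C\Lambda^4\int we^{p_j}q^2,$$

and $\int we^{p_j}\le1+\eta$ by (P3). If $C_0$ is large enough, Lemma 6.1 applies with $\Gamma=C\Lambda^4$ and $\varepsilon=C\Lambda\eta$, and gives (21). □

## 7 Sharpness of the bounds

We first note that the phenomena below are not caused by nonuniqueness.

**Lemma 7.1** For generic $a\in\mathcal K$, the operator $A$ is injective on $L^1$. In particular, $x_\infty^a=z$.

**Proof:** For integers $i\ge0$ and $l\ge1$, consider the kernels such that $\|A^*\xi-t^i\|_\infty<1/l$ for some $\xi\in L^2$. This set is open. It is dense, because it contains $a+\lambda e_{n+1}(s)t^i$ for every polynomial kernel $a$ and every small $\lambda\ne0$. On the intersection of these sets, $Au=0$ forces all moments of $u$ to vanish. □

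For a polynomial kernel with $w\ne z$, we put

$$\bar w=\frac{z+w}2,\qquad\kappa=\int(z-\bar w)\ln\frac{\bar w}{w}. \tag{23}$$

The two factors in the integrand have the sign of $z-w$, so $\kappa>0$. Note that $\bar w-z$ is orthogonal to $V$.

**Theorem 7.2** Let $x_0\ne z$ be smooth, strictly positive densities on $[0,1]$, and let $\varphi\in L^1\setminus\mathrm{Exp}$. Then, for generic $a\in\mathcal K$,

$$\sup_k\Big|\int\varphi\,x_k^a\Big|=\infty.$$

**Proof:** Let $U_N$ be the set of kernels such that $|\int\varphi x^a_k|>N$ for some $k$. It is open by (18). By Lemma 6.2, it suffices to show that every polynomial kernel $a$ with $w\ne z$ lies in the closure of $U_N$.

We shall construct a smooth, strictly positive $x$ such that, with $p=\ln(x/w)$,

$$x-z\perp V,\qquad\int(x-z)p=0,\qquad\Big|\int\varphi x\Big|>N. \tag{24}$$

This is enough. If $p\in V$, then $\int(x-w)\ln(x/w)=0$. So $x=w$, and $a\in U_N$ by Lemma 6.2. If $p\notin V$, then $J=1$ and $p_1=p$ satisfy (P1) and (P2) for some $\Lambda$, and (P3) for every $\eta>0$. Letting $\eta\to0$ in Proposition 6.3, we obtain kernels $b\to a$ in $C^\infty$ with $x^b_{k_1}\to x$ uniformly. These kernels eventually belong to $U_N$.

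Replacing $\varphi$ by $-\varphi$ if necessary, we may assume that $\varphi_+\notin\mathrm{Exp}$. Then there are $T_i\to\infty$ such that the sets $S_i=\{\varphi>T_i\}$ satisfy

$$L_i:=\ln(1/|S_i|)\le T_i/i.$$

Since $\varphi\in L^1$, we also have $L_i\to\infty$.

Let $\Pi$ be the orthogonal projection of $L^2$ onto $V$. It satisfies $\|\Pi u\|_\infty\le C\|u\|_1$. For $\lambda\in[\kappa/2,2\kappa]$ and $0\le\chi\le1$, define

$$X_\lambda=\bar w+\frac{\lambda e^{L_i}}{L_i}(\chi-\Pi\chi),\qquad\Phi(\lambda)=\int(X_\lambda-z)\ln\frac{X_\lambda}w .$$

Then $X_\lambda-z\perp V$.

First take $\chi=1_{S_i}$. The term containing $\Pi\chi$ is uniformly $O(1/L_i)$, so $X_\lambda\ge\frac12\min\bar w$ for large $i$. Also $\int\varphi X_\lambda\ge\lambda i-C$. The contribution of the complement of $S_i$ to $\Phi(\lambda)$ tends to $-\kappa$ as $i\to\infty$. The contribution of $S_i$ is

$$e^{-L_i}\Big(\frac{\lambda e^{L_i}}{L_i}+O(1)\Big)\big(L_i-\ln L_i+O(1)\big)\to\lambda .$$

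Fix $i$ so large that $\Phi(\kappa/2)<0<\Phi(2\kappa)$ and $\int\varphi X_\lambda>N+1$ for all $\lambda$.

Now approximate $1_{S_i}$ almost everywhere by smooth functions $\chi$ with values in $[0,1]$. Then $\Pi\chi$ converges uniformly. By dominated convergence, a close enough approximation preserves the positivity of $X_\lambda$, the two signs of $\Phi$, and the bound $\int\varphi X_\lambda>N$. Choose $\lambda$ with $\Phi(\lambda)=0$. Then $x=X_\lambda$ satisfies (24). □

The pointwise problem requires a long chain of densities satisfying (P3). Menshov's example takes a travelling logarithmic peak and completes it to an orthogonal system. We use a travelling peak of squared logarithmic shape, and complete it by an independent lognormal factor. This works because the quantities $\mathbb E[(e^{Y_j}-1)Y_i]$ are additive over independent factors of mean one.

**Lemma 7.3** Let $\kappa>0$, $J\ge3$ and $\beta_j=1-j/(2J)$. There are random variables $Y_1,\dots,Y_J$ with the following properties, where the constants do not depend on $J$:

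i) $\mathbb Ee^{Y_j}=1$ and $\mathbb E[(e^{Y_j}-1)Y_i]=\kappa\min\{\beta_i,\beta_j\}$ for all $i,j$;

ii) $\mathrm{Var}(\sum c_jY_j)\ge\frac\kappa{16J}\sum c_j^2$ for all real $c_j$, and $\mathbb Ee^{\lambda|Y_j|}\le C_\lambda$ for every $\lambda>0$;

iii) for every $\rho>0$, one has $\max_jY_j\ge2\ln\ln J-C_\rho$ with probability at least $1-\rho$.

**Proof:** Fix $0<\alpha\le1$ with $256\pi^2\alpha^2\le\kappa$. Let $\psi$ be the 1-periodic function given by

$$\psi(\theta)=\frac1Z\Big(1+\alpha\ln\frac1{2|\theta|}\Big)^2,\qquad|\theta|\le\tfrac12,\qquad Z=1+2\alpha+2\alpha^2 .$$

Then $\int_0^1\psi=1$, $\psi\ge1/5$, and $\psi\in L^p$ for all finite $p$.

Both $g=\psi$ and $g=\ln\psi$ are even, and $-g'$ is positive and decreasing on $(0,1/2)$. For $n\ge1$, integration by parts gives

$$\hat g(n)=\frac1{\pi n}\int_0^{1/2}(-g'(\theta))\sin(2\pi n\theta)\,d\theta.$$

The integrals over successive half periods alternate in sign and decrease in modulus. Therefore $0\le\hat g(n)\le2\int_0^{1/(2n)}\theta|g'(\theta)|\,d\theta$. This yields

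$$\hat\psi(n)\le\frac{4\alpha(1+\alpha\ln n)}n,\qquad\widehat{\ln\psi}(n)\le\frac{2\alpha}{n(1+\alpha\ln n)},$$

and hence

$$0\le\hat\psi(n)\,\widehat{\ln\psi}(n)\le8\alpha^2/n^2,\qquad n\ne0. \tag{25}$$

Let $\theta$ be uniformly distributed on $[0,1]$, and put $\psi_j=\psi(\theta-j/J)$. Consider the matrices

$$\Psi_{ij}=\mathbb E[(\psi_j-1)\ln\psi_i],\qquad W_{ij}=\kappa\min\{\beta_i,\beta_j\}.$$

By Parseval's identity, $\Psi$ is symmetric, and for $c\in\mathbb R^J$,

$$c^T\Psi c=\sum_{n\ne0}\hat\psi(n)\,\widehat{\ln\psi}(n)\,|\hat c(n)|^2,\qquad\hat c(n)=\sum_jc_je^{-2\pi\mathrm inj/J}.$$

Put $s_j=c_1+\dots+c_j$ and $s_0=0$. Let $F$ be the function on $[0,1)$ equal to $s_j$ on $[j/J,(j+1)/J)$, and put $D=s_J^2+\|F\|_2^2$. Direct computation gives

$$\hat c(n)=s_J+2\pi\mathrm in\hat F(n),\qquad c^TWc=\kappa\int_0^1\Big(\sum_{j:\,\beta_j\ge u}c_j\Big)^2du=\frac\kappa2D.$$

The first identity implies $\sum_{n\neq0}|\hat c(n)|^2/n^2\le8\pi^2D$. By (25),

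$$0\le c^T\Psi c\le64\pi^2\alpha^2D\le\frac\kappa4D.$$

Also $\sum c_j^2\le4\sum s_j^2\le4JD$. Hence the matrix $R=W-\Psi$ satisfies

$$c^TRc\ge\frac\kappa{16J}\sum c_j^2,\qquad R_{jj}\le\kappa.$$

Let $(G_1,\dots,G_J)$ be a centred Gaussian vector with covariance $R$, independent of $\theta$, and set

$$Y_j=\ln\psi_j+G_j-\tfrac12R_{jj}.$$

Then $\mathbb Ee^{Y_j}=1$. Since $\mathbb E[e^{G_j-R_{jj}/2}G_i]=R_{ij}$, we get $\mathbb E[(e^{Y_j}-1)Y_i]=\Psi_{ij}+R_{ij}=W_{ij}$. This is i). Part ii) follows from the bounds on $R$ and $\psi$.

For iii), choose $j=j(\theta)$ such that $j/J$ is within $1/(2J)$ of $\theta$ modulo 1. Then $\psi_j\ge\alpha^2(\ln J)^2/5$. Given $\theta$, the variable $G_{j(\theta)}$ is centred with variance at most $\kappa$, so Chebyshev's inequality completes the proof. □

**Theorem 7.4** Let $x_0\ne z$ be smooth, strictly positive densities on $[0,1]$, and let $\varepsilon_k>0$ tend to zero. Then, for generic $a\in\mathcal K$,

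$$\limsup_{k\to\infty}\frac{x_k^a(t)}{\varepsilon_k(\ln\ln k)^2}=\infty\quad\text{for almost every }t\in[0,1].$$

**Proof:** For $N\ge3$, let $U_N$ consist of the kernels for which the set

$$\{t: x_k^a(t)>N\varepsilon_k(\ln\ln k)^2\text{ for some }k\ge N\}$$

has measure greater than $1-1/N$. By (18) and inner regularity, $U_N$ is open. The displayed sets decrease with $N$, so the conclusion holds for every kernel in $\bigcap U_N$. It remains to approximate a polynomial kernel $a$ with $w\ne z$ by elements of $U_N$. In what follows, $J$ is large and the constants do not depend on it.

*Step 1: a random chain.* Take $Y_1,\dots,Y_J$ from Lemma 7.3, with $\kappa$ given by (23). Let $\zeta$ be uniformly distributed on $[0,1]$ and independent of the $Y_j$, and put $I_j=1_{\{\zeta\le\beta_j\}}$. Define

$$P_j(t)=\ln\frac{z(t)}{w(t)}+I_j\ln\frac{\bar w(t)}{z(t)}+Y_j. \tag{26}$$

Then $we^{P_j}=X_je^{Y_j}$, where $X_j=z+I_j(\bar w-z)$ is a probability density. For $v\in V$ and $i\le j$, we claim that

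$$\mathbb E\int(we^{P_j}-z)v=0,\qquad\mathbb E\int(we^{P_j}-z)P_i=0. \tag{27}$$

The first expression equals $\beta_j\int(\bar w-z)v=0$. For the second, write $P_i=\ln(X_i/w)+Y_i$ and note that $I_j=1$ implies $I_i=1$. The expression becomes

$$\mathbb E\int(X_j-z)\ln\frac{X_i}w+\mathbb E[(e^{Y_j}-1)Y_i]=-\kappa\beta_j+\kappa\beta_j=0.$$

Next, put

$$Q^2=\mathbb E\int\Big(v+\sum c_jP_j\Big)^2,\qquad\Theta=\|v\|_\infty+\sum|c_j|.$$

Conditioning on $\zeta$ and using Lemma 7.3 ii), we get $\sum|c_j|\le CJQ$. Also $\|v\|_\infty\le C\|v\|_2\le C(Q+\sum|c_j|)$. Hence

$$\Theta\le CJQ. \tag{28}$$

*Step 2: from random variables to smooth functions.* We make three successive approximations. Each changes the two expressions in (27) and the quantity $Q^2$ by at most $CJ^{-13}\|v\|_\infty$, $CJ^{-13}$ and $CJ^{-13}\Theta^2$, respectively.

First, clip $Y_j$ to $[-\ln J,\ln J]$ and round it towards zero to a multiple of $J^{-13}$. Call the result $Y_j'$. The exponential moments in Lemma 7.3 ii) give $(\mathbb E|Y_j-Y_j'|^4)^{1/4}\le CJ^{-13}$. Since $|Y_j'|\le|Y_j|$, the same moments and Hölder's inequality give the required error bounds.

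Second, the vector $(I_j,Y_j')_{j\le J}$ takes at most $e^{J^2}$ values. It therefore has the distribution of a 1-periodic step function of a uniform variable $\theta\in[0,1)$, with at most $e^{J^2}$ steps. Convolve this function with a nonnegative mollifier of radius $e^{-J^3}$. We obtain smooth periodic functions $\tilde I_j,\tilde Y_j$ with $0\le\tilde I_j\le1$ and $|\tilde Y_j|\le\ln J$. The step function is changed only on a set of measure at most $2e^{J^2-J^3}$. Apart from the factors $\|v\|_\infty$ and $\Theta^2$, the integrands are bounded by $CJ\ln J$, so the error bounds hold.

Third, put $L=J^{15}$, and define $p_j(t)$ by (26) with $\tilde I_j(Lt)$ and $\tilde Y_j(Lt)$ in place of $I_j$ and $Y_j$. If $H(t,\theta)$ is smooth and 1-periodic in $\theta$, freezing $t$ on intervals of length $1/L$ shows that

$$\Big|\int_0^1H(t,Lt)\,dt-\int_0^1\!\!\int_0^1H(t,\theta)\,d\theta\,dt\Big|\le\frac2L\,\|\partial_tH\|_\infty .$$

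For our three integrands, $\|\partial_tH\|_\infty$ is at most $CJ\ln J$ times $\|v\|_\infty$, $1$ and $\Theta^2$, respectively. So the error bounds hold again.

By (27) and (28), the functions $p_j$ satisfy (P1)–(P3) with $\Lambda=J^2$ and $\eta=J^{-11}$ when $J$ is large. Moreover, $\|p_j\|_{C^r}\le C_re^{2rJ^3}\ln J$.

The map $t\mapsto Lt\bmod1$ preserves Lebesgue measure. So Lemma 7.3 iii), with $\rho=1/(3N)$, shows that

$$\max_jp_j(t)\ge2\ln\ln J-C_N \tag{29}$$

on a set of measure greater than $1-1/N$.

*Step 3: the kernel.* Since $C_0\Lambda^5\eta=C_0/J$, Proposition 6.3 applies for large $J$, with $1/\sigma=\lceil\exp(J^{22})\rceil$. By (22), the resulting kernels $b$ converge to $a$ in $C^\infty$ as $J\to\infty$. The indices $k_j$ satisfy

$$\exp(J^{22})\le k_j\le\exp(J^{24}).$$

By (21), at each point $t$ satisfying (29) there is an index $j$ with

$$x^b_{k_j}(t)\ge c_N(\ln J)^2\ge\frac{c_N}{24^2}(\ln\ln k_j)^2 .$$

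For large $J$, we have $k_j\ge N$ and $N\varepsilon_{k_j}<c_N/24^2$ for all $j$. Hence $b\in U_N$. □

**Corollary 7.5** Let $x_0\ne z$ be smooth, strictly positive densities on $[0,1]$.

i) For generic $a\in\mathcal K$, the function $z$ is the only solution of (1) in $L^1$, and $x_k^a\to z$ in $L\log L$. Nevertheless, $\sup_kx^a_k(t)=\infty$ for almost every $t$, and $\sup_k\|x_k^a\|_p=\infty$ for every $p>1$.

ii) For $\varphi\in L^1$, the sequence $\int\varphi x^a_k$ converges for every $a\in\mathcal K$ if and only if $\varphi\in\mathrm{Exp}$.

**Proof:** For i), combine Lemma 7.1, Theorem 4.1, Theorem 7.4 with $\varepsilon_k=1/\ln\ln k$, and Theorem 7.2 with $\varphi(t)=(\ln t)^2$. This function lies in $L^q$ for every finite $q$, but not in $\mathrm{Exp}$. Part ii) follows from Theorems 4.1 and 7.2. □

**Remarks.**

- Let $X$ be a Banach function space on $[0,1]$, in the sense of [4], that does not contain $L\log L$. Its associate space then contains some $\varphi\notin\mathrm{Exp}$. By Theorem 7.2, the iterates are generically unbounded in $X$. So the space in Theorem 4.1 cannot be made smaller.
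- The stopping rule (16) does not remove these effects. For the kernels of Theorems 7.2 and 7.4 the iteration is never stationary, so $f_k$ decreases strictly to zero by (6). With $y^\delta=y$ and $\delta=f_k/(\tau\gamma)$, the rule stops exactly at $k$. Thus Theorem 5.1 is sharp as well. In particular, the convergence of the whole sequence asserted in [16, Theorems 4.4 ii) and 6.4 iii)] fails in the weak* topology of $L^\infty$ and in the weak topology of every $L^p$, $p>1$.

## 8 Conclusions

Under (A1)–(A3), the EM iterates converge in $L\log L$ and grow more slowly than $(\ln\ln k)^2$ at almost every point. Smoothness of the kernel, of the initial guess and of the solution improves neither statement. The functionals that can be relied upon for all admissible kernels are exactly those with an exponential moment.

Our lower bounds concern generic kernels, and the construction uses extremely small singular values. It gives no information about a prescribed kernel. Corollary 4.3 excludes almost everywhere divergence for Gaussian deconvolution when the logarithm of the solution is bounded and has some Sobolev regularity. We do not know whether such divergence can occur for a convolution kernel and a merely continuous positive solution.
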